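# ISOPERIMETRIC PROPERTIES OF PRODUCTS OF LABELLED WEIGHTED GRAPHS: THE LOSING PROBABILITY OF REPEATED UNIQUE GAMES UP TO A SQUARE-ROOT LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A unique game asks for a classification of the vertices of a weighted bipartite graph into $k$ clusters that respects permutations attached to the edges. Its losing probability $\varepsilon$ is an $L_1$ minimum, which the corresponding $L_2$ minimum determines only up to a square root, as in Cheeger's inequality. For an arbitrary product of finite unique games we define a number $\sigma$ from one mixed $L_1$–$L_2$ problem on each factor, and we prove
$$\varepsilon/6\le\sigma\le C\varepsilon\sqrt{\log(2/\varepsilon)}$$
with an absolute constant $C$. Thus correlated sampling from product distributions, the method of Raz's counterexample to strong parallel repetition, is optimal up to a factor $O(\sqrt{\log(2/\varepsilon)})$ for every unique game and every number of repetitions. For a game with $N$ vertex–label pairs, the losing probability of the $n$-fold repetition can be approximated within a factor $O(\log N\sqrt{\log(2/\varepsilon)})$ in time polynomial in $\log n$ and the size of one copy.

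## 1. Introduction

The joint distribution of two discrete random variables is a weighted graph. Bolla and Molnár-Sáska [3] use this reading to compare an $L_1$ minimum, the Cheeger constant $h$, with an $L_2$ quantity, the symmetric maximal correlation $r_1$. For a symmetric distribution with $r_1\ge0$ they obtain
$$(1-r_1)/2\le h\le\sqrt{1-r_1^2},$$
and they go on to classifications into $k$ clusters. Correlations are easy to follow when independent copies of the distribution are taken. We ask where the $L_1$ minimum then lies between its two $L_2$ bounds. We study the classification problem in which permutations on the edges, rather than a volume condition, exclude the trivial solution.

A *unique game* $G$ is a random triple $(X,Y,\pi)$. Here $X$ and $Y$ have disjoint finite ranges, whose union is the vertex set $V$, and $\pi$ is a permutation of the label set $[k]=\{1,\dots,k\}$. Vertices of probability zero are discarded. Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $\varepsilon\sqrt{\log(2/\varepsilon)}$ means $0$ at $\varepsilon=0$. We shall relate the following problems.

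**(a)** *Isoperimetry.* The *losing probability* of $G$ is
$$\varepsilon(G)=\min_{\ell:V\to[k]}\mathrm P\big(\ell(Y)\ne\pi\ell(X)\big).$$
Equivalently, two players who cannot communicate receive $X$ and $Y$, and must answer with labels matched by $\pi$. By averaging, shared randomness does not help them.

Joining $(X,a)$ to $(Y,\pi a)$ gives a weighted graph on $V\times[k]$. There a labelling is a set of volume $1/k$, and its losing probability is its area/volume ratio. If all permutations are cyclic shifts, the $k$ shifts of this set form a partition whose $k$-density in the sense of [3] is $k$ times that ratio.

**(b)** *Embedding problem.* A *seeded strategy* (a distributional strategy in [2]) consists of a finite set $\Omega$ of seeds and probability distributions $p_v$ on $\Omega\times[k]$, $v\in V$, subject to one condition:

> for every $v$ and $\omega$, at most one label $a$ has $p_v(\omega,a)>0$.

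Write $(\pi p)(\omega,\pi a)=p(\omega,a)$. The unit vectors $\sqrt{p_v}$ represent the vertices, and
$$\delta(G)=\inf_p\mathrm E\,\big\|\sqrt{\pi p_X}-\sqrt{p_Y}\big\|_2^2$$
is, up to normalization, the Hellinger value of [2]. It satisfies the Cheeger-type inequality $\delta/2\le\varepsilon\le2\sqrt\delta$.

**(c)** *Independent copies.* In the product $G_1\otimes\dots\otimes G_n$ the triples are drawn independently. Vertices and labels are $n$-tuples, and the permutations act coordinatewise. Each coordinate of a label may depend on all coordinates of the vertex. Put $\varepsilon_n=\varepsilon(G^{\otimes n})$.

If $\varepsilon_1>0$, then $1-\varepsilon_n$ decays exponentially [11], [8], [10]. Feige, Kindler and O'Donnell [5] asked whether $\varepsilon_n$ grows linearly while it is small. Raz [12] showed that for the odd cycle game it is only $O(\sqrt n\,\varepsilon_1)$, and Barak et al. [2] extended his construction to all unique games. The best general estimates known to us are
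$$c\min\big\{1,\ \max(\sqrt n\,\varepsilon_1,\ n\delta)\big\}\le\varepsilon_n\le\min\big\{n\varepsilon_1,\ 2\sqrt{n\delta}\big\},\tag{1.1}$$
where the lower bounds come from Dinur and Steurer [4]. The left side can be as small as a constant times the square of the right side; an example is given in Section 5.

**(d)** *A mixed problem.* For $s>0$, numbers $x,y\ge0$ and nonnegative vectors $p,q$, set
$$\Gamma_s(x,y)=\min\Big\{\frac{|x-y|}s,\ \frac{(\sqrt x-\sqrt y)^2}{s^2}\Big\},\qquad D_s(p,q)=\sum_j\Gamma_s(p_j,q_j).$$
Let
$$\Lambda_s(G)=\inf_p\mathrm E\,D_s(\pi p_X,p_Y),$$
the infimum being over seeded strategies. It is nonincreasing in $s$, and $\Lambda_1=\delta$. Define
$$\sigma(G_1,\dots,G_n)=\inf\Big\{s\in(0,1]:\ \sum_{i=1}^n\Lambda_s(G_i)\le1\Big\},\tag{1.2}$$
with $\sigma=1$ if the set is empty. Each term in (1.2) concerns a single factor.

**(e)** *Computation.* For one game, $\varepsilon(G)$ can be approximated within a logarithmic factor by linear programming [7]. Applied directly to $G^{\otimes n}$, this takes time exponential in $n$, and its guarantee deteriorates with $n$.

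Our main result, Theorem 5.1, is that **(d)** solves **(c)** up to a factor $O(\sqrt{\log(2/\varepsilon)})$. There is no further dependence on the graphs, the label sets or the number of factors. Corollary 6.2 applies this to **(e)**. We do not know whether the logarithm is necessary.

The upper bound for $\varepsilon$ adapts the construction of [12] and [2]. For the lower bound we follow [4] in adding one factor at a time and slicing an optimal labelling of the product. Two steps are new. First, the slices are nearly optimal for the remaining factors, and a cut-and-paste argument turns this into an isoperimetric inequality for their boundaries. Second, that inequality allows a nonlinear Laplacian to smooth all the slices in a stable way.

## 2. The mixed distance and correlated sampling

Let $|p|$ denote the sum of the entries of a nonnegative vector. Part (iii) of the next lemma is the easy direction of a comparison of total variation with a mixed $L_1$–$L_2$ expression. A two-sided result of this kind is proved in [1].

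**Lemma 2.1.** *Let $s>0$, and let $p,q$ be nonnegative vectors with $D=D_s(p,q)$.*

(i) $\|p-q\|_1\le sD+s\sqrt{2(|p|+|q|)D}$.

(ii) *If $|p|,|q|>0$, then $D_s(p/|p|,\,q/|q|)\le20D/|p|$.*

(iii) *If $p_i,q_i$ are probability vectors and $S=\sum_iD_s(p_i,q_i)$, then*
$$\Big\|\bigotimes_ip_i-\bigotimes_iq_i\Big\|_1\le2sS+4s\sqrt S.$$

**Proof.** Let $h$ agree with $p$ on the coordinates where the first term in $\Gamma_s$ is the minimum, and with $q$ elsewhere. Put $A=\|h-q\|_1$ and $B=\|\sqrt p-\sqrt h\|_2^2$. Then $D=A/s+B/s^2$, and (i) follows from the Cauchy–Schwarz inequality.

For (ii) we use
$$\Gamma_s(x,z)\le4\max\{\Gamma_s(x,y),\Gamma_s(y,z)\}.\tag{2.1}$$
To see this, split the interval between $x$ and $z$ at $(\sqrt x+\sqrt z)^2/4$. On each part, both terms in $\Gamma_s$ are at least a quarter of their values on the whole interval. One of the parts lies between $x$ and $y$ or between $y$ and $z$.

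Since $\big||h|-|q|\big|\le A$ and $(\sqrt{|p|}-\sqrt{|h|})^2\le B$, (2.1) gives $\Gamma_s(|p|,|q|)\le4D$. Now apply (2.1) with the intermediate vector $q/|p|$. As $\Gamma_s$ is homogeneous of degree one,
$$D_s\Big(\frac p{|p|},\frac q{|q|}\Big)\le\frac4{|p|}\big(D+\Gamma_s(|p|,|q|)\big)\le\frac{20D}{|p|}.$$

For (iii), form $h_i,A_i,B_i$ as above. Let $\hat h_i=h_i/|h_i|$, or any probability vector if $h_i=0$. Then $\|\hat h_i-q_i\|_1\le2A_i$ and $\|\sqrt{p_i}-\sqrt{\hat h_i}\|_2^2\le4B_i$. Both of these quantities are subadditive under products of probability vectors. Also $\|P-Q\|_1\le2\|\sqrt P-\sqrt Q\|_2$ for probability vectors. Hence the distance in (iii) is at most $2\sum A_i+4\sqrt{\sum B_i}$. □

Given seeded strategies for $G_1,\dots,G_n$, their *product strategy* is the following. Each player forms the product of the distributions belonging to the coordinates of his vertex. The players share independent uniform points $(\omega,t)$ of $\Omega_1\times\dots\times\Omega_n\times[0,1]$. Each accepts the first point for which $t$ is less than his probability of the seed vector $\omega$, and answers with the labels that he attaches to $\omega$. This is correlated sampling as used in [8], [12], [2].

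**Proposition 2.2.** *If the seeded strategies satisfy $\sum_i\mathrm E\,D_s(\pi_ip_{X_i},p_{Y_i})\le M$, then their product strategy loses with probability at most $s(2M+4\sqrt M)$.*

**Proof.** Fix the triples. Put $P=\bigotimes\pi_ip_{X_i}$, $Q=\bigotimes p_{Y_i}$ and $\Delta=\frac12\|P-Q\|_1$. With respect to counting measure times Lebesgue measure, each player accepts a set of measure 1. The points accepted by both, with matching labels, have measure $\sum\min(P,Q)=1-\Delta$. So the points accepted by at least one have measure at most $1+\Delta$.

The players therefore lose with probability at most $1-(1-\Delta)/(1+\Delta)\le2\Delta$. Apply Lemma 2.1 (iii) and average, using Jensen's inequality. □

## 3. A nonlinear Laplacian

In this section $(w,w')$ is a random edge of a weighted graph on a finite set $Q$. Its distribution is symmetric, and loops are allowed. Expectations and norms of functions on $Q$ refer to the marginal distribution. We write
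$$\nabla g=g(w)-g(w'),\qquad\bar g=\tfrac12\big(g(w)+g(w')\big).$$
For $0<s\le1/2$ put
$$L=\log(1+s^{-2}),\qquad r=s\sqrt L.\tag{3.1}$$
Then $L\ge1$ and $s\le r\le1$.

We need a smoothing that removes little mass from sets with small boundary, and that also spreads out small perturbations. The first requirement calls for a bounded flux along the edges, as in total variation denoising [13]. The second calls for a flux whose derivative is not too small. We use
$$\varphi(z)=\frac{\operatorname{sign}z}{L}\log\Big(1+\frac{|z|}{s^2}\Big).$$
This odd increasing function has $\varphi(1)=1$ and $\varphi(s)\ge1/2$. Consequently
$$|z|\le s+2z\varphi(z),\qquad\varphi'(z)\ge\frac1{L(s+|z|)}.\tag{3.2}$$

**Lemma 3.1.** *For every $\beta:Q\to[0,\infty)$ there is a map $\Psi:[0,1]^Q\to[0,1]^Q$ with the following properties.*

(i) $\|\Psi f-\Psi\tilde f\|_1\le\|f-\tilde f\|_1$.

(ii) *If $f+\tilde f\le1$, then $\Psi f+\Psi\tilde f\le1$.*

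(iii) *For $S\subset Q$ we have $s\|\Psi1_S-1_S\|_1\le\mathrm E[\beta1_S]+\mathrm E|\nabla1_S|$.*

(iv) *Let $d=\Psi f-\Psi\tilde f$ and $t=\max\{-r,\min\{d,r\}\}$. Then*
$$s\,\mathrm E[d\,t]+\mathrm E[\beta t^2]+\frac1{32L}\mathrm E|\nabla(t^2)|\le2s\,\mathrm E[(f-\tilde f)\,t].$$

**Proof.** Define
$$(\mathcal Lg)(w)=(s+\beta(w))g(w)+\mathrm E[\varphi(\nabla g)\mid w].$$
By symmetry, for every function $h$,
$$\mathrm E[h\,\mathcal Lg]=\mathrm E[(s+\beta)gh]+\tfrac12\mathrm E[\varphi(\nabla g)\nabla h].\tag{3.3}$$
Let $\Phi(z)=\int_0^z\varphi$. The functional
$$\tfrac12\mathrm E[(s+\beta)g^2]+\tfrac12\mathrm E\,\Phi(\nabla g)-s\,\mathrm E[fg]$$
is strictly convex and coercive. Its minimizer is the unique solution of $\mathcal Lg=sf$, and we call it $\Psi f$.

*Order and $L_1$ estimates.* Subtract the identities (3.3) for arbitrary $g$ and $\tilde g$, taking $h=1_{\{g>\tilde g\}}$. The edge term is nonnegative because $\varphi$ is increasing. Hence
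$$s\,\mathrm E(g-\tilde g)_+\le\mathrm E(\mathcal Lg-\mathcal L\tilde g)_+.$$
Thus $\mathcal Lg\le\mathcal L\tilde g$ implies $g\le\tilde g$, and always $s\|g-\tilde g\|_1\le\|\mathcal Lg-\mathcal L\tilde g\|_1$.

Since $\mathcal L0\le sf\le\mathcal L1$, we get $0\le\Psi f\le1$. Part (i) is immediate, and (iii) follows by taking $g=\Psi1_S$ and $\tilde g=1_S$. For (ii), note that $\mathcal L(1-\Psi f)=s+\beta-sf\ge s\tilde f$.

*A gradient estimate.* This is a Caccioppoli-type argument. Let $g=\Psi f$ and $U\ge0$, and take $h=gU$ in (3.3). We have $(f-g)g\le1/4$ and $\nabla(gU)=\bar U\nabla g+\bar g\nabla U$. Since $|\bar g\,\varphi(\nabla g)|\le1$, it follows that
$$\mathrm E[\varphi(\nabla g)\,\nabla g\,\bar U]\le\mathrm E|\nabla U|+\tfrac s2\,\mathrm EU.$$
By (3.2),
$$\mathrm E\big[|\nabla g|\,\bar U\big]\le2\,\mathrm E|\nabla U|+2s\,\mathrm EU.\tag{3.4}$$

*Proof of (iv).* Let $g=\Psi f$ and $\tilde g=\Psi\tilde f$, and put
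$$Z=s+|\nabla g|+|\nabla\tilde g|,\qquad I=\mathrm E|\nabla(t^2)|,\qquad J=\mathrm E\frac{(\nabla t)^2}Z.$$
Applying (3.4) to $g$ and to $\tilde g$ with $U=t^2$ gives $\mathrm E[Z\,\overline{t^2}]\le4I+5s\,\mathrm Et^2$. On each edge,
$$|\nabla(t^2)|=2|\bar t|\,|\nabla t|\le\frac{8(\nabla t)^2}Z+\frac{Z\,\overline{t^2}}8.$$
Taking expectations and rearranging, we obtain
$$I\le16J+\tfrac54s\,\mathrm Et^2.\tag{3.5}$$

Next subtract the identities (3.3) for $g$ and $\tilde g$, with $h=t$. As $t$ is a nondecreasing 1-Lipschitz function of $d$, we have $\nabla d\,\nabla t\ge(\nabla t)^2$. Also $d\,t\ge t^2$. The mean value theorem and (3.2) now give
$$s\,\mathrm E[d\,t]+\mathrm E[\beta t^2]+\frac J{2L}\le s\,\mathrm E[(f-\tilde f)\,t].$$
By (3.5), $I/(32L)\le J/(2L)+s\,\mathrm E[d\,t]$, and (iv) follows. □

## 4. Nearly optimal labellings and the price of one more factor

A *symmetric game* is a random triple $(u,u',\pi)$, with $u,u'$ in one finite vertex set, that has the same distribution as $(u',u,\pi^{-1})$. Let $\gamma(G)$ be the minimum of $\mathrm P(\ell(u')\ne\pi\ell(u))$ over labellings $\ell$. Products, seeded strategies and $\Lambda_s$ are defined as before, with one distribution for each vertex.

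Let $H$ be a symmetric game with triple $(w,w',\rho)$. Its conditional expectation operator
$$(TF)(w,b)=\mathrm E[F(w',\rho b)\mid w]$$
is a self-adjoint contraction for the inner product $\langle F,\tilde F\rangle=\mathrm E\sum_bF(w,b)\tilde F(w,b)$. We call $H$ *positive* if $T$ is positive semidefinite.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $G$ and $H$ be symmetric games, with $H$ positive. Suppose that $0<s\le1/2$ and $\gamma(H)\le s/200$, and let $r$ be given by (3.1). Then*
$$\Lambda_r(G)\le C_1\,\frac{\gamma(G\otimes H)-\gamma(H)}s.$$

**Proof.** Put $\gamma=\gamma(H)$ and $\eta=\gamma(G\otimes H)-\gamma$. Let $Q$ be the vertex set of $H$, with marginal distribution $\mu$. The symbol $\mathrm E$ refers to $H$, and $\mathrm E_G$ to a random edge of $G$. The letters $a$ and $b$ denote labels of $G$ and $H$, respectively.

*Slices.* Fix an optimal labelling $(u,w)\mapsto(\alpha_u(w),\ell_u(w))$ of $G\otimes H$. Call an edge $(w,w',\rho)$ of $H$ *$u$-bad* unless both $\alpha_u(w')=\alpha_u(w)$ and $\ell_u(w')=\rho\ell_u(w)$. Put
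$$\nu_u(w)=\mathrm P(u\text{-bad}\mid w),\qquad P_u=\mathrm E\nu_u,\qquad e_u=P_u-\gamma.$$
Since $\ell_u$ is a labelling of $H$, the excess $e_u$ is nonnegative.

Let $F_{u,a}(w,b)$ be the indicator of $(\alpha_u(w),\ell_u(w))=(a,b)$. Then $\sum_a\langle F_{u,a},TF_{u,a}\rangle=1-P_u$. For an edge $(u,u',\pi)$ of $G$ define
$$\Delta_a=F_{u,a}-F_{u',\pi a},\qquad\kappa(w)=\sum_{a,b}(T\Delta_a)(w,b)^2,\qquad K=\mathrm E\kappa.$$
By the symmetry of $G$,
$$\gamma(G\otimes H)=1-\mathrm E_G\sum_a\langle F_{u,a},TF_{u',\pi a}\rangle=\mathrm E_GP_u+\tfrac12\mathrm E_G\sum_a\langle\Delta_a,T\Delta_a\rangle.$$
As $H$ is positive, $T^2\le T$. Therefore
$$\mathrm E_Ge_u+\tfrac12\mathrm E_GK\le\eta.$$
It thus suffices to find a seeded strategy such that, on every edge of $G$,
$$D_r(\pi p_u,p_{u'})\le C\,\frac{K+e_u+e_{u'}}s.\tag{4.1}$$

*Cut and paste.* Fix an optimal labelling $\ell^*$ of $H$. Let $\beta(w)$ be the conditional probability, given $w$, that $\ell^*$ violates the edge. Then $\mathrm E\beta=\gamma$.

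For $S\subset Q$, use $\ell^*$ on $S$ and $\ell_u$ outside $S$. This labelling loses with probability at least $\gamma$, so
$$\gamma\le\mathrm E[\beta1_S]+\mathrm E|\nabla1_S|+\mathrm P(u\text{-bad},\ w\notin S,\ w'\notin S).$$
The last term is at most $P_u-\mathrm E[\nu_u1_S]$. Hence
$$\mathrm E[\nu_u1_S]\le e_u+\mathrm E[\beta1_S]+\mathrm E|\nabla1_S|.$$
Integrating over the level sets of a function $U\ge0$, we get
$$\mathrm E[\nu_uU]\le e_u\max U+\mathrm E[\beta U]+\mathrm E|\nabla U|.\tag{4.2}$$
Note that $\beta$ does not depend on $u$.

*Softening the slices.* For fixed $u$ and $w$, the numbers $TF_{u,a}(w,b)$ form a probability distribution on the pairs $(a,b)$. It gives mass $1-\nu_u(w)$ to the pair $(\alpha_u(w),\ell_u(w))$. Let $\chi$ be $0$ on $[0,1/2]$, $1$ on $[3/4,1]$, and linear in between. Put
$$f_{u,a}(w)=\sum_b\chi\big(TF_{u,a}(w,b)\big),\qquad S_{u,a}=\{w:\alpha_u(w)=a\}.$$
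At most one pair $(a,b)$ contributes at a given $u,w$. So $0\le f_{u,a}\le1$, and $f_{u,a}(w)>0$ for at most one $a$. Where $\nu_u\le1/4$, we have $f_{u,a}=1_{S_{u,a}}$ for all $a$. Markov's inequality gives
$$\sum_a\|f_{u,a}-1_{S_{u,a}}\|_1\le8P_u.\tag{4.3}$$

For an edge $(u,u',\pi)$ of $G$ we claim that, pointwise on $Q$,
$$\sum_a|f_{u,a}-f_{u',\pi a}|\le32\kappa+16\sqrt{\kappa\,\nu_u}.\tag{4.4}$$
The two values of $\chi$ differ for at most two pairs $(a,b)$, and for each by at most $4|T\Delta_a(w,b)|$. If $\nu_u(w)>1/8$, the left side is therefore at most $4\sqrt{2\kappa}\le16\sqrt{\kappa\nu_u}$.

If $\nu_u(w)\le1/8$, every $TF_{u,a}(w,b)$ lies in $[0,1/8]\cup[7/8,1]$. The values of $\chi$ can then differ only if $|T\Delta_a(w,b)|\ge1/8$, so the left side is at most $32\kappa$. This proves (4.4).

*Smoothing.* Apply Lemma 3.1 to the weighted graph of $H$, with the function $\beta$ above, and put $g_{u,a}=\Psi f_{u,a}$. We have $\sum_a\mathrm E|\nabla1_{S_{u,a}}|\le2P_u$. Parts (i) and (iii), together with (4.3), give
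$$\sum_a\|g_{u,a}-1_{S_{u,a}}\|_1\le8P_u+\frac{\gamma+2P_u}s\le\frac{7P_u}s.\tag{4.5}$$

Fix an edge $(u,u',\pi)$. Let $d_a=g_{u,a}-g_{u',\pi a}$, and let $t_a$ be its truncation to $[-r,r]$. Set
$$U=\max_at_a^2,\qquad\mathcal H=\sum_a\Big(s\,\mathrm E[d_at_a]+\mathrm E[\beta t_a^2]+\frac1{32L}\mathrm E|\nabla(t_a^2)|\Big).$$
Then $U\le r^2$ and $|\nabla U|\le\sum_a|\nabla(t_a^2)|$. So (4.2) yields
$$\mathrm E[\nu_uU]\le r^2e_u+32L\mathcal H.$$
By Lemma 3.1 (iv), (4.4) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathcal H&\le2s\,\mathrm E\Big[\sqrt U\,\big(32\kappa+16\sqrt{\kappa\nu_u}\big)\Big]\\
&\le64srK+32s\sqrt{K\,\mathrm E[\nu_uU]}\\
&\le64srK+32sr\sqrt{Ke_u}+32r\sqrt{32K\mathcal H}.
\end{aligned}$$
In the last term we used $r=s\sqrt L$. That term is at most $\mathcal H/2+32^3r^2K/2$. Since $s\le r$, we conclude that $\mathcal H\le Cr^2(K+e_u)$. Finally $d_at_a=\min\{r|d_a|,d_a^2\}$, and so
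$$\sum_a\mathrm E\min\Big\{\frac{|d_a|}r,\frac{d_a^2}{r^2}\Big\}\le\frac{\mathcal H}{sr^2}\le C\,\frac{K+e_u}s.\tag{4.6}$$

*The seeded strategy.* The seed set consists of two copies of $Q$. Let $\psi(x)=(2x-1)_+^2$. On the first copy put
$$q_u(w,a)=\mu(w)\,\psi(g_{u,a}(w)).$$
By Lemma 3.1 (ii), each seed carries at most one label. On $[0,1]$ the function $\psi$ is 4-Lipschitz and $\sqrt\psi$ is 2-Lipschitz. Hence (4.6) and (4.5) give
$$D_r(\pi q_u,q_{u'})\le C\,\frac{K+e_u}s,\qquad|q_u|\ge1-\frac{28P_u}s.\tag{4.7}$$

The second copy serves the vertices at which $q_u$ has lost too much mass. There we put
$$q^*_u(w,a)=\theta_u\,\mu(w)f_{u,a}(w),\qquad\theta_u=\big(\tfrac12-|q_u|\big)_+.$$
Again each seed carries at most one label. On an edge with $\theta_u=\theta_{u'}=0$ this part costs nothing. Otherwise we may assume $\theta_u>0$, because reversing the edge does not change $K$. Then $P_u>s/56>2\gamma$ by (4.7), so $P_u\le2e_u$. By (4.4),
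$$\xi:=\sum_a\|f_{u,a}-f_{u',\pi a}\|_1\le32K+16\sqrt{KP_u}\le C(K+e_u).$$
Lemma 3.1 (i) gives $|\theta_u-\theta_{u'}|\le4\xi$. Thus $\|\pi q^*_u-q^*_{u'}\|_1\le5\xi$. In all cases, therefore,
$$D_r(\pi q^*_u,q^*_{u'})\le C\,\frac{K+e_u+e_{u'}}s.\tag{4.8}$$

If $P_u\le1/16$, then $|q_u^*|\ge\theta_u/2$ by (4.3), so $|q_u|+|q^*_u|\ge1/4$. In this case let $p_u$ be the normalization of $(q_u,q^*_u)$. On an edge between two such vertices, (4.1) follows from (4.7), (4.8) and Lemma 2.1 (ii).

If $P_u>1/16$, let $p_u$ be any point mass. Here $e_u>1/20$, and every edge at $u$ costs at most $2/r\le40e_u/s$. So (4.1) holds on all edges. □

## 5. The losing probability of a product

**Theorem 5.1.** *Let $G_1,\dots,G_n$ be finite unique games. Put $\varepsilon=\varepsilon(G_1\otimes\dots\otimes G_n)$, and let $\sigma$ be defined by (1.2). Then*
$$\frac\varepsilon6\le\sigma\le C\varepsilon\sqrt{\log\frac2\varepsilon}.$$
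*Moreover, some product strategy loses with probability at most $C\varepsilon\sqrt{\log(2/\varepsilon)}$.*

**Proof.** *Lower bound.* Suppose that $\sum_i\Lambda_s(G_i)\le1$. Proposition 2.2 applies with every $M>1$, so $\varepsilon\le6s$. If no such $s\le1$ exists, then $\sigma=1$ and there is nothing to prove.

*Upper bound.* We symmetrize as in [4]. Given a unique game $G$, draw $Y$, and then draw two conditionally independent pairs $(X,\pi)$ and $(X',\pi')$. The triple $(X,X',\pi'^{-1}\pi)$ is a symmetric game $G^\circ$. This operation commutes with products, and it has three further properties.

First, $G^\circ$ is positive, because
$$\langle F,TF\rangle=\mathrm E\sum_b\big(\mathrm E[F(X,\pi^{-1}b)\mid Y]\big)^2.$$
Second, $\gamma(G^\circ)\le2\varepsilon(G)$, by the union bound.

Third, $\Lambda_r(G)\le\Lambda_r(G^\circ)$ for all $r>0$. Indeed, take a seeded strategy for $G^\circ$. For each $y$ choose $(x',\pi')$ minimizing $\mathrm E[D_r(\pi p_X,\pi'p_{x'})\mid Y=y]$, and set $p_y=\pi'p_{x'}$. The minimum is at most the conditional average over $(X',\pi')$.

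Let $H_0$ be the game with one vertex and one label, and let $H_i=(G_1\otimes\dots\otimes G_i)^\circ$. These games are positive. Dropping factors cannot increase the losing probability, so $\gamma(H_i)\le2\varepsilon$ for all $i$.

Put $C_2=\max\{400,2C_1\}$. If $C_2\varepsilon>1/2$, the remaining assertions are trivial for a large enough $C$. If $\varepsilon=0$, every factor has a perfect labelling, which is a strategy with one seed and cost zero. Otherwise take $s=C_2\varepsilon$, and apply Theorem 4.1 to $G_i^\circ$ and $H_{i-1}$. This gives
$$\sum_{i=1}^n\Lambda_r(G_i)\le\frac{C_1}s\sum_{i=1}^n\big(\gamma(H_i)-\gamma(H_{i-1})\big)\le\frac{2C_1\varepsilon}s\le1.$$
Hence $\sigma\le r\le C_2\varepsilon\sqrt{2\log(2/\varepsilon)}$. By Proposition 2.2, some product strategy loses with probability at most $7r$. □

As an example, let the graph be a cycle of even length with edge probabilities $m_e>0$, and let $k=2$. One edge carries the transposition and the others carry the identity. Up to renaming labels, this is a weighted form of the odd cycle game. Put $m_*=\min_em_e=\varepsilon_1$ and $R=\sum_e1/m_e$. We claim that
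$$\min\Big\{\frac{m_*}s,\frac1{4Rs^2}\Big\}\le\Lambda_s\le\min\Big\{\frac{2m_*}s,\frac{10}{Rs^2}\Big\}.\tag{5.1}$$

Going once around the cycle transposes the labels of $p_v$, which produces a distribution with disjoint support. So the $L_1$ distances along the edges add up to at least 2. By Lemma 2.1 (i) and the Cauchy–Schwarz inequality, $2\le s\Lambda_s/m_*+2s\sqrt{R\Lambda_s}$. This is the lower bound in (5.1).

For the first upper bound, violate only the lightest edge. For the second, let an angle $\vartheta_v$ increase by a half turn around the cycle, in steps proportional to $1/m_e$, with the transposed edge last. Use two seeds of masses $\cos^2\vartheta_v$ and $\sin^2\vartheta_v$, labelled by the signs of $\cos\vartheta_v$ and $\sin\vartheta_v$. The squared Hellinger distance along an edge is at most the square of the step in angle, which gives the bound.

For $n$ copies, $\sigma$ is therefore of order $\min\{1,nm_*,\sqrt{n/R}\}$. Now let $j\ge3$ be odd, give $j$ edges probability $j^{-3}$ each, put the remaining mass on one more edge, and take $n=j^2$. The two sides of (1.1) are of order $j^{-2}$ and $j^{-1}$. Theorem 5.1 gives $\varepsilon_n\ge c/(j\sqrt{\log j})$.

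## 6. A convex program

The seed set in the definition of $\Lambda_s$ is unrestricted. We now replace this problem by a convex program of polynomial size, at the price of a logarithm. The program is a mixed $L_1$–$L_2$ variant of metric relaxations such as [7]. Its rounding uses exponential weights, in the spirit of [9].

Let $\hat V=V\times[k]$ and $N=|\hat V|$. A *feasible pair* consists of a function $x\ge0$ and a semimetric $d$ on $\hat V$ such that
$$\sum_ax(v,a)=1\quad(v\in V),\qquad|x(z)-x(z')|\le d(z,z')\le x(z)+x(z').$$
We also require equality on the right whenever $z\ne z'$ lie over the same vertex. For $z=(X,a)$ and $z'=(Y,\pi a)$, abbreviate $d=d(z,z')$ and $m=x(z)+x(z')$. With $0/0=0$, let
$$\Theta_s(G)=\min_{(x,d)}\ \mathrm E\sum_a\frac{d^2}{s(d+sm)}.$$
The feasible pairs form a polytope, and the objective is convex. Each summand lies between one half of $\min\{d/s,\,d^2/(s^2m)\}$ and that minimum.

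**Theorem 6.1.** *For every finite unique game and every $s>0$, with $\lambda=\log(4N)$,*
$$\Lambda_{88\lambda s}(G)\le\Theta_s(G)\le8\Lambda_s(G).$$

**Proof.** *Lower bound.* Take a feasible pair. The seeds will be the points $o\in\hat V$ with $x(o)>0$. Define vectors $\phi(z)$ by
$$\phi_o(z)=\big(e^{-\lambda d(o,z)/x(o)}-e^{-\lambda/2}\big)_+.$$
If $x(z)>0$, then $\|\phi(z)\|_2\ge\phi_z(z)\ge1/2$. For $z=(v,a)$ put
$$p_v(o,a)=x(z)\,\phi_o(z)^2/\|\phi(z)\|_2^2,$$
and put $p_v(o,a)=0$ if $x(z)=0$. Write $p_z=p_v(\cdot,a)$.

If $\phi_o(z)>0$, then $d(o,z)<x(o)/2$, and hence $x(o)/2<x(z)<3x(o)/2$. Two distinct such points over one vertex would satisfy $d(z,z')<x(o)<x(z)+x(z')$, which is excluded. So $p$ is a seeded strategy.

We claim that for any $z,z'$ with $m>0$,
$$\|\sqrt{p_z}-\sqrt{p_{z'}}\|_2\le31\lambda d/\sqrt m.\tag{6.1}$$
The left side is at most $\sqrt m$, so we may assume $d\le m/3$. Then $x(z),x(z')\ge m/3$. If $\phi_o(z)$ or $\phi_o(z')$ is positive, then $x(o)\ge2m/9$. Therefore, for every $o$,
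$$|\phi_o(z)-\phi_o(z')|\le\frac{5\lambda d}m\big(\phi_o(z)+\phi_o(z')+e^{-\lambda/2}\big).$$
Since $\sqrt N\,e^{-\lambda/2}=1/2$, we get
$$\|\phi(z)-\phi(z')\|_2\le\frac{15\lambda d}m\max\{\|\phi(z)\|_2,\|\phi(z')\|_2\}.$$
The corresponding unit vectors thus differ by at most $30\lambda d/m$. Together with $|\sqrt{x(z)}-\sqrt{x(z')}|\le d/\sqrt m$, this proves (6.1).

By the Cauchy–Schwarz inequality, (6.1) implies $\|p_z-p_{z'}\|_1\le44\lambda d$. Consequently
$$D_{88\lambda s}(p_z,p_{z'})\le\tfrac12\min\{d/s,\ d^2/(s^2m)\}.$$
Summing over the labels and averaging over the edges gives the lower bound.

*Upper bound.* Given a seeded strategy, put $x(z)=|p_z|$ and $d(z,z')=\|p_z-p_{z'}\|_1$. This pair is feasible. With $D=D_s(p_z,p_{z'})$, Lemma 2.1 (i) shows that $d\le2sD$ or $d^2\le8s^2mD$. In either case the summand in $\Theta_s$ is at most $8D$. □

**Corollary 6.2.** *Given a unique game $G$ with rational probabilities and an integer $n\ge1$, one can compute, in time polynomial in $\log n$ and the size of $G$, a number $\hat\varepsilon$ such that*
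$$\varepsilon_n\le\hat\varepsilon\le C\varepsilon_n\log N\sqrt{\log(2/\varepsilon_n)}.$$

**Proof.** Propagating labels through each component decides whether $\varepsilon_1=0$. If so, output $0$. Otherwise $\varepsilon_n\ge m_*$, where $m_*$ is the least positive probability of a triple.

Define $\tau$ as in (1.2), with $\Theta_s$ in place of $\Lambda_s$. We have $\Theta_{As}\le\Theta_s/A$ for $A\ge1$, so Theorem 6.1 gives $\tau/8\le\sigma\le88\lambda\tau$. In particular $\tau\ge m_*/(528\lambda)$.

For $s=1,\frac12,\frac14,\dots$ down to this bound, compute a number between $\Theta_s$ and $\Theta_s+1/n$. This is the approximate minimization of a convex, $O(1/s)$-Lipschitz function over an explicit polytope, and takes polynomial time by the ellipsoid method [6].

Take the least $s$ for which the computed number is at most $2/n$, or $s=1$ if there is none. Then $\tau/2\le s\le2\tau$. By Theorem 5.1, $\hat\varepsilon=1056\lceil\lambda\rceil s$ has the required property. □

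These results estimate the losing probability multiplicatively, so they say nothing new about the rate at which a small winning probability decays. The factor $\sqrt{\log(2/\varepsilon)}$ comes from the derivative bound in (3.2), and we have not been able to remove it. The proof also needs the constraints to be permutations. Since $\Psi$ is nonlinear, it does not commute with merging labels, and projection games are not covered.
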